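# The price of unknown task correlations in unsupervised multitask learning on Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Couillet locate the phase transition of unsupervised multitask learning through the entrywise square $C\circ C$ of the task-correlation matrix, which their learner knows. We determine what survives when $C$ is hidden. If $C$ comes from a Gaussian factor model with any diffuse variance profile, the threshold for efficient learning is obtained by replacing $C\circ C$ with $C\circ C'$, where $C'$ is an independent copy of $C$. Below this threshold, polynomials of degree a small power of the dimension estimate neither the class means nor the labels. Above it, under size and overlap conditions, a polynomial-time algorithm recovers $C$ without labels. The two thresholds can differ by an unbounded factor.

## 1 INTRODUCTION

An unlabeled mixture of two Gaussians in high dimension cannot be clustered below the BBP transition (Baik et al., 2005). Several such tasks can become solvable when they are correlated. For $T$ tasks with sampling ratios $\alpha_t$, signal-to-noise ratios (SNRs) $\lambda_t$ and correlation matrix $C$, Nguyen and Couillet (2023) find by a cavity computation that classification is feasible exactly when $\|R\|>1$, where
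$$R_{tu}=\sqrt{\alpha_t\alpha_u}\,\lambda_t\lambda_u\,C_{tu}^2 .$$
Many weak correlations can thus add up to a large gain.

Their learner is given $C$. They justify this by estimating $C$ from labeled data, but the phase transition exists only when there are no labels. We ask how far the assumption can be removed.

**Contributions and related works.**

Our first contribution is a lower bound. We draw $C$ from a factor model, allowing each task its own pattern of factors, SNR and sample size. The relevant matrix is then
$$R'_{tu}=\sqrt{\alpha_t\alpha_u}\,\lambda_t\lambda_u\,C_{tu}C'_{tu},$$
with $C'$ an independent copy of $C$. Its norm is given by fixed point equations. When this norm is below one, low-degree polynomials fail, however large $\|R\|$ is. Such a bound is standard evidence of computational hardness, although it does not cover all algorithms.

Our second contribution is a polynomial-time algorithm showing that the constant one is exact. Finally, we give instances below the threshold where the oracle risk is attained quickly by a learner who knows $C$, and by exhaustive search without $C$.

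For a bounded number of tasks, recent work finds no such gap. Li (2025) reaches the threshold for two correlated spiked matrices. Du et al. (2026) do so without knowing the parameters. Yang et al. (2026) treat any fixed number of spiked Wigner matrices with known correlations. The last two papers ask for methods that need no correlations beyond two views. Our bound limits such methods when the number of views grows.

Computational gaps caused by unknown loadings are known at the level of rates for tensor SVD (Zhang and Xia, 2018), multilayer networks (Lei et al., 2024) and common subspaces (Agterberg, 2026). We obtain the exact constant for every diffuse profile.

The lower bound starts from the cumulant inequality of Schramm and Wein (2022). Sohn and Wein (2025) prove sharp low-degree thresholds for a single spiked matrix. Tsirkas et al. (2026) relate low-degree estimation to two independent copies of the signal, up to logarithmic factors, when cumulants are nonnegative. Our estimator follows the walk polynomials of Hopkins and Steurer (2017). We evaluate it by adding imaginary noise, a device of Stefanski (1989).

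**Notation:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. $K$ denotes constants, and $\lesssim$ hides a power of $\log D$. We write "w.h.p." for probability tending to one. $\Phi$ is the standard normal distribution function. Running time counts arithmetic operations.

## 2 MODEL

Task $t\in[T]$ has $N_t=\alpha_tD$ unlabeled points in $\mathbb R^D$. They are the columns of
$$Y_t=X_t+Z_t,\qquad X_t=\sqrt{\lambda_t}\,U_tV_t^\top ,$$
where $V_t$ has independent uniform signs and $Z_t$ has independent $\mathcal N(0,1)$ entries. The class means are combinations of $r$ factors:
$$U_t=Ba_t,\qquad B_{dj}\sim\mathcal N(0,1/D),\qquad a_{tj}\sim\mathcal N(0,s_{tj}),\qquad \sum_{j=1}^r s_{tj}=1 .$$
All these variables are independent. We call $(s_{tj})$ the *profile*, and write $A=(a_{tj})$ and $x_t=\alpha_t\lambda_t^2$. The task-correlation matrix is
$$C_{tu}=\frac{\langle U_t,U_u\rangle}{\|U_t\|\|U_u\|}.$$

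Conditionally on the Gram matrix of the $U_t$, this is the unsupervised model of Nguyen and Couillet, rescaled to unit noise, with correlations $C$ and SNRs $\lambda_t\|U_t\|^2$. Our learner knows the profile and the $\lambda_t$, but not the Gram matrix.

## 3 RESULTS

All parameters may depend on $D$, subject to the following.

**Assumption.** For a fixed $\varepsilon\in(0,1)$, we have $\alpha_t,\lambda_t\in[\varepsilon,1/\varepsilon]$, $\ s_{tj}\le D^{-\varepsilon}$, and $T,r\le D^{1-\varepsilon}$.

In particular $r\ge D^\varepsilon$, and $\max_t|\|U_t\|-1|\to0$ in probability.

**Definition 3.1.** For a random matrix or scalar $W$, let
$$\mathrm{Corr}_k(W)=\sup_F\frac{\mathbb E\langle F(Y),W\rangle}{(\mathbb E\|F(Y)\|_F^2)^{1/2}},$$
where the entries of $F$ are polynomials of degree at most $k$. The least mean-squared error of such an $F$ is $\mathbb E\|W\|_F^2-\mathrm{Corr}_k(W)^2$. Thus $\mathrm{Corr}_k^2$ is additive over the entries of $W$.

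**Definition 3.2.** Classifiers with test errors $\mathrm{err}_t$ *attain the oracle risk* if, in probability,
$$\frac1T\sum_t\Big[\min(\mathrm{err}_t,1-\mathrm{err}_t)-\big(1-\Phi(\sqrt{\lambda_t})\big)\Big]\to0 .$$
Knowing the $U_t$ would not give a smaller limit.

**Definition 3.3.** Put $w_{t,ij}=x_ts_{ti}s_{tj}$. Let $1/\Lambda$ be the supremum of the $y>0$ for which the following equations have a positive solution:
$$q_t=1+y\,q_t\sum_{i,j}w_{t,ij}\,q_{ij},\qquad q_{ij}=1+y\,q_{ij}\sum_t w_{t,ij}\,q_t. \tag{1}$$

**Result.** *As $D\to\infty$:*

*i) $\|R'\|/\Lambda\to1$ in probability.*

*ii) If $\limsup\Lambda<1$ and $k\le D^{\varepsilon/20}$, then*
$$\sum_t\mathrm{Corr}_k(X_t)^2\le(1+o(1))\frac{T\Lambda}{1-\Lambda},\qquad \sum_t\mathrm{Corr}_k(U_tU_t^\top)^2=O(T/D),$$
*and $\max_t\mathrm{Corr}_k(V_{t1}V_{t2})\to0$.*

*iii) If $\liminf\Lambda>1$, then $\sum_t\mathrm{Corr}_k(U_tU_t^\top)^2\gtrsim 1/(Tr)$ for some $k=O(\log D)$. If also $T^2r\le D^{1-\varepsilon}$, a randomized polynomial-time algorithm lists at most $TD$ unit vectors, one of which w.h.p. satisfies $\max_t\langle w,U_t\rangle^2\gtrsim1/(T^2r)$.*

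*iv) Suppose that $\liminf\Lambda>1$ and*
$$T,r\le D^{1/40},\qquad \sum_j s_{tj}s_{uj}\ge D^{-1/40}\ \text{ for all }t,u. \tag{2}$$
*Then a randomized polynomial-time algorithm returns $\hat C$ such that w.h.p. $\|\hat C-SCS\|=O(D^{-1/8})$ for some diagonal sign matrix $S$. If also $r\le TD^{-\varepsilon}$, it returns classifiers that attain the oracle risk.*

*Remark 3.1.* In (ii), $\sum_t\mathbb E\|X_t\|_F^2$ is of order $TD$, so only a fraction $O(1/D)$ of the signal is explained. The constant estimator $I_D$ already gives $T/D$ in the second sum. The last statement says that one cannot tell whether two points share a class. It also covers two test points, which can be counted as extra samples. The signs $S$ in (iv) cannot be identified without labels.

The obstruction in (ii) is computational, and it comes from ignorance of $C$.

**Proposition 3.1.** *Assume (2) and $r\le TD^{-\varepsilon}$. Whatever the value of $\Lambda$, the oracle risk is attained (a) in polynomial time if $C$ is given, and (b) by exhaustive search if it is not.*

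The proof is in Appendix A.

## 4 CONSEQUENCES

In this section all tasks have the same $x_t=x=\alpha\lambda^2$.

### 4.1 Only the strongest factor counts.

Let $\gamma=\max_j\sum_ts_{tj}^2$. For every profile,
$$x(1+\gamma)\le\Lambda\le x(1+\sqrt\gamma)^2. \tag{3}$$
Indeed, a solution of (1) has $q_{ij}\ge1$, hence $q_t\ge1/(1-yx)$. The equation for $q_{jj}$ then forces $yx\gamma<1-yx$. Conversely, at $yx=(1+\sqrt\gamma)^{-2}$ the constants $q_t=1+\gamma^{-1/2}$ and $q_{ij}=1+\gamma^{1/2}$ satisfy (1) with $\ge$ in place of $=$. This suffices by the proof of Lemma 5.1.

Up to a factor two, the threshold without $C$ is therefore set by a single factor. With $C$ known the factors add up, since $\mathbb E\langle a_t,a_u\rangle^2=\sum_js_{tj}s_{uj}$ for $t\ne u$.

### 4.2 A common spectrum.

Let $s_{tj}=\sigma_j$, with $\sigma_1$ the largest value. Substituting $z=yxq_t$ in (1) gives
$$\Lambda=x\min_{0<z<1/(T\sigma_1^2)}\Big(\frac1z+\sum_{i,j}\frac{\sigma_i\sigma_j}{1-zT\sigma_i\sigma_j}\Big).$$
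As a check, take $\sigma_1=c$ with $Tc^2$ fixed, and spread the remaining variance equally over $r-1\gg\sqrt T$ factors. Then $\Lambda\to\alpha\lambda^2(1+Tc^2)$, the lower end of (3). This has the form of the criterion of Nguyen and Couillet for equal correlations $c$.

### 4.3 An unbounded gap.

If $\sigma_j=1/r$, the upper end of (3) is attained and the threshold is
$$\lambda\sqrt\alpha\,\big(1+\sqrt T/r\big)=1 .$$
On the other hand $\|R\|\ge x\|C\|_F^2/T\ge xT/r$, because $C$ has rank at most $r$.

Take $T=\lfloor D^{1/40}\rfloor$, $r=\lfloor T^{2/3}\rfloor$ and fixed $\alpha,\lambda$ with $\alpha\lambda^2<1$. Then $\|R\|\to\infty$, and a learner who knows $C$ attains the oracle risk in polynomial time. Yet $\Lambda\to\alpha\lambda^2$. Without $C$, all the other tasks together do not move the low-degree threshold away from its single-task value.

## 5 TREE ARGUMENT

Both bounds rest on one fact: the Gaussian expansions of this model are dominated by trees.

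Consider rooted plane trees whose vertices alternate between two types. *Task vertices* carry a label $t$ and *factor vertices* carry a label $(i,j)$. The weight of a labeled tree is the product of $w_{t,ij}$ over its edges. Let $\tau_n$ be the total weight of the trees with $n$ edges rooted at a task vertex. For $n\ge1$, moving the root by one corner shows that trees rooted at a factor vertex have the same total weight.

Equations (1) are the Dyson equations of a Gram matrix with variance profile $w$ (Alt et al., 2017), and the description of the spectral edge by positive solutions goes back to Lehner (1999). We need a quantitative version.

**Lemma 5.1.** *We have $\tau_{n+1}\le\Lambda\tau_n$ for $n\ge0$, and $\Lambda^n/(8n^3)\le\tau_n\le T\Lambda^n$ for $n\ge1$. In particular $\Lambda\ge\tau_1/\tau_0\ge\varepsilon^3$.*

*Proof.* Removing the first edge shows that the generating series in $y$ of trees with a given root label solve (1) when they converge. By induction on the size, they are bounded by any positive solution of (1), even one with $\ge$ in place of $=$. Hence $\Lambda=\limsup\tau_n^{1/n}$.

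Form the infinite tree with root $t$ in which each vertex has one child for every label of the other type. Give its edges the weights $\sqrt{w}$. Its closed walks of length $2n$ from the root encode our trees, with the right weights. By the spectral theorem, $\tau_n$ is the $n$-th moment of a positive measure of mass $T$, necessarily supported in $[0,\Lambda]$. This gives both upper bounds.

For the lower bound, call a tree *large* if it has at least $n$ edges. In a large tree, take the first $n$ edges in depth-first order. The rest consists of one rooted tree at each of at most $n+1$ vertices. Removing those that are large leaves a core with between $n$ and $2n^2$ edges.

Let $\theta_M$ be the generating sum of large trees with at most $M$ edges, maximized over the root label. Then
$$\theta_M\le(1+\theta_{M-1})^{n+1}\sum_{m=n}^{2n^2}\tau_my^m .$$
If the last sum is at most $1/(4n)$, induction gives $\theta_M\le1/n$ for all $M$, so $y\le1/\Lambda$. Letting $y\downarrow1/\Lambda$, and using that $\tau_m\Lambda^{-m}$ is nonincreasing, we get $2n^2\tau_n\Lambda^{-n}\ge1/(4n)$. ∎

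A *diagram* is a quadruple $(\beta,\nu,\pi,\pi')$ of perfect matchings of $[2n]$. It is *connected* if their union is connected. The components of the union of two matchings are called *loops*. A *switch* re-pairs the four points of two pairs of a matching.

For $\mathbf t:[2n]\to[T]$, put $x^{\mathbf t}=\prod_p\sqrt{x_{\mathbf t(p)}}$. If $\mathbf t$ is constant on the pairs of $\pi$, put
$$h_{\beta,\pi}(\mathbf t)=\prod_{\text{loops }O\text{ of }(\beta,\pi)}\ \sum_{j=1}^r\ \prod_{e\in\pi,\ e\subset O}s_{\mathbf t(e)j},$$
and otherwise put $h_{\beta,\pi}(\mathbf t)=0$. The *value* of the diagram is $\sum_{\mathbf t}x^{\mathbf t}h_{\beta,\pi}(\mathbf t)h_{\beta,\pi'}(\mathbf t)$, summed over the $\mathbf t$ that are constant on the pairs of $\nu$.

A triple $(\beta,\nu,\pi)$ defines a bipartite graph. Its task vertices are the loops of $(\nu,\pi)$, its factor vertices are the loops of $(\beta,\pi)$, and its edges are the pairs of $\pi$. Removing leaves shows that this graph is a tree exactly when $(\beta,\nu)$ is a single loop along which $\pi$ is noncrossing.

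This is the usual contour encoding of a plane tree: points are sides of edges, and the pairs of $\nu$ and $\beta$ are task and factor corners. There are $(2n-1)!$ single loops $(\beta,\nu)$. So the *tree diagrams*, those with a tree triple and $\pi'=\pi$, have total value $(2n-1)!\,\tau_n$.

**Lemma 5.2.** *Let $\zeta=D^{-\varepsilon/2}$ and $n\le D^{\varepsilon/20}$. For large $D$, the connected diagrams other than tree diagrams have total value at most $(2n-1)!\,\Delta_n$, where*
$$\Delta_n=\sum_{g=0}^{n-1}\zeta^{\max(g,1)}\tau_{n-g}\le K\zeta T\Lambda^n .$$

*Proof.* Fix a connected diagram. Let $\mathcal G$ be the bipartite graph whose task vertices are the $v$ components of $(\nu,\pi,\pi')$, whose factor vertices are the $f$ loops of $(\beta,\pi)$, and whose edges are the pairs of $\pi$. It is connected, so deleting $g=n+1-v-f$ edges leaves a spanning tree $\Theta$. Define $f',g',\Theta'$ by exchanging $\pi$ and $\pi'$.

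*Value.* Bound $s_{tj}$ by $D^{-\varepsilon}$ on each deleted edge, and apply $ab\le(a^2+b^2)/2$ to the two remaining products. Squaring a product gives each factor vertex a label $(i,j)$. Since $x_t\le K$, the value is at most
$$\tfrac12(KD^{-\varepsilon})^{g+g'}\big(W(\Theta)+W(\Theta')\big),$$
where $W$ is the total weight of the labelings of a tree. By symmetry it suffices to sum the terms $W(\Theta)$.

*Distance from $\pi$ to $\pi'$.* Let $(\pi,\pi')$ have $l$ loops and let $(\beta,\pi,\pi')$ have $c$ components. Gluing a disc to each two-colored loop of $(\beta,\pi,\pi')$ gives a closed surface with $2n$ vertices and $3n$ edges. Euler's formula yields
$$f+f'+l\le n+2c .$$
The $l$ loops join these $c$ components to the $v$ task vertices in a connected graph, so $c+v\le l+1$. Together these inequalities give $n-l\le g+g'$.

Thus $\pi'$ is within $g+g'$ switches of $\pi$. In particular, $g=g'=0$ holds only for tree diagrams.

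*Counting.* The task vertices of $\mathcal G$ arise from the loops of $(\nu,\pi)$ by at most $n-l$ mergers. One switch of $\nu$ performs each merger. After these switches we have a triple whose graph is $\mathcal G$.

To delete an edge $\{p,p'\}$ lying on a cycle, remove $p,p'$, match their two $\beta$-partners, match their two $\nu$-partners, and relabel the points in order. After $g$ deletions we have a triple on $[2n-2g]$ whose graph is $\Theta$.

A deletion can be undone in at most $(2n)^4$ ways, and a switch, possibly trivial, in at most $(2n)^2$ ways. For given $g,g'$, each tree triple therefore comes from at most $(2n)^{8(g+g')}$ diagrams. Since $K(2n)^8D^{-\varepsilon}\le\zeta/2$, the total is at most
$$\sum_{g+g'\ge1}(\zeta/2)^{g+g'}(2n-2g-1)!\,\tau_{n-g}\le(2n-1)!\,\Delta_n .$$
The bound on $\Delta_n$ follows from Lemma 5.1. ∎

As a first application we compute $\|R'\|$. For an independent copy $A'$ of $A$, let $G=G(A,A')$ be the Gram matrix of the vectors $\sqrt{x_t}\,a_t\otimes a'_t$. Fix the single loop
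$$\beta_0=\{\{1,2\},\{3,4\},\dots\},\qquad \nu_0=\{\{2n,1\},\{2,3\},\dots\}.$$
A map $\mathbf t$ constant on $\nu_0$ is a word $(t_0,\dots,t_{n-1})$. Write
$$a(\mathbf t)=\langle a_{t_0},a_{t_1}\rangle\langle a_{t_1},a_{t_2}\rangle\cdots\langle a_{t_{n-1}},a_{t_0}\rangle .$$
Wick's formula gives $\bar\omega(\mathbf t):=\mathbb E\,a(\mathbf t)=\sum_\pi h_{\beta_0,\pi}(\mathbf t)$. Let $\omega(\mathbf t)$ be the part of this sum with $\pi$ noncrossing, so that $0\le\omega\le\bar\omega$. Put
$$Q_n=\sum_{\mathbf t}x^{\mathbf t}\omega(\mathbf t)\,a(\mathbf t).$$

**Lemma 5.3.** *For $p=\lfloor D^{\varepsilon/20}\rfloor$ and large $D$, $\mathbb E\|G\|^p\le2T\Lambda^p$. If $n\to\infty$ and $n\lesssim1$, then $\operatorname{Tr}G^n$ and $Q_n$ each have mean at least $\tau_n$ and variance $o(\tau_n^2)$.*

*Proof.* $\mathbb E\operatorname{Tr}G^n$ is the total value of the diagrams $(\beta_0,\nu_0,\pi,\pi')$. All single loops give the same total, so it lies between $\tau_n$ and $\tau_n+\Delta_n$. This proves the first claim. The mean of $Q_n$ is the part with $\pi'$ noncrossing, which includes the tree diagrams.

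Each variance is a sum of values of connected diagrams on $[4n]$ in which $(\beta,\nu)$ is a fixed pair of loops of $2n$ points. None is a tree diagram. There are $(4n-1)!/(2n)$ choices of such a pair, so the variance is at most $2n\Delta_{2n}$.

In $\Delta_{2n}$, use $\tau_{2n-g}\le\Lambda^{n-g}\tau_n$ for $g\le n$. The terms with $g>n$ sum to at most $2T(\zeta/\Lambda)^n\Lambda^{2n}\le\zeta\Lambda^{2n}$. Since $\Lambda^n\le8n^3\tau_n$, the variance is $\lesssim\zeta\tau_n^2$. ∎

*Proof of (i).* Markov's inequality gives $\|G\|\le(1+o(1))\Lambda$ w.h.p. With $n=\lceil\log^2D\rceil$, w.h.p. $T\|G\|^n\ge\tau_n/2$, which gives the matching lower bound. Finally, $R'$ is the Gram matrix of the vectors $\sqrt{x_t}\,(B\otimes B')(a_t\otimes a_t')/(\|U_t\|\|U_t'\|)$, and all singular values of $B$ and $B'$ tend to one. ∎

## 6 PROOFS

### 6.1 Lower bound

We use Theorem 2.2 of Schramm and Wein (2022). For $Y=X+Z$ with standard Gaussian noise and a scalar function $W$ of $X$, it states that
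$$\mathrm{Corr}_k(W)^2\le\sum_{m=0}^k\frac1{m!}\sum_{e_1,\dots,e_m}\kappa(W,X_{e_1},\dots,X_{e_m})^2,$$
where $\kappa$ is the joint cumulant. Let $\kappa_m$ be the order-$m$ cumulant tensor of $X$, which vanishes for odd $m$. Summing over the entries $W$ of $X$ gives
$$\sum_t\mathrm{Corr}_k(X_t)^2\le\sum_{2\le2n\le k+1}\frac{\|\kappa_{2n}\|_F^2}{(2n-1)!}. \tag{4}$$

**Expansion of the cumulants.** An entry of $X$ is $\sqrt{\lambda_t}\sum_jB_{dj}a_{tj}V_{tb}$. Fix $2n$ entries, with tasks $\mathbf t$, features $\mathbf d$ and samples $\mathbf b$. By the formula of Leonov and Shiryaev (1959) for cumulants of products, their joint cumulant is
$$D^{-n}\prod_p\sqrt{\lambda_{\mathbf t(p)}}\ \sum_{(\beta,\mu,\pi)\text{ connected}}h_{\beta,\pi}(\mathbf t)\prod_{O\in\mu}c_{|O|}.$$
Here $\beta$ is a matching on which $\mathbf d$ is constant, and $\mu$ is a partition into even blocks on which $(\mathbf t,\mathbf b)$ is constant. The $c_m$ are the cumulants of a uniform sign, so $c_2=1$ and $|c_m|\le m!$.

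Every such $\mu$ can be refined to a matching $\nu$ with $(\beta,\nu,\pi)$ still connected. To see this, dissolve one block $O$. Each resulting component meets $O$. It does so in an even number of points, because the component and all other blocks have even size. We can therefore pair the points of $O$ so as to link the components cyclically. Repeat for each block.

Suppose that $(\mathbf t,\mathbf b)$ takes $n-e$ distinct values and $\mathbf d$ takes $n-e'$. A given $\nu$ refines at most $n^{2e}$ admissible $\mu$, each with $\prod|c_{|O|}|\le(2n)^{4e}$. At most $(2n)^{e+e'}$ pairs $(\beta,\nu)$ are admissible. By Cauchy–Schwarz, the squared cumulant is at most
$$(2n)^{13(e+e')}D^{-2n}\prod_p\lambda_{\mathbf t(p)}\sum_{\beta,\nu\text{ admissible}}\Big(\sum_{\pi:\,(\beta,\nu,\pi)\text{ connected}}h_{\beta,\pi}(\mathbf t)\Big)^2 .$$

Now fix $\beta,\nu,\mathbf t$ and sum over $\mathbf d$ and $\mathbf b$. There are $D^n\prod_{O\in\nu}N_{\mathbf t(O)}$ choices, which turns $D^{-2n}\prod\lambda_{\mathbf t(p)}$ into $x^{\mathbf t}$. Drawing the values one at a time shows that the average of $(2n)^{13(e+e')}$ is at most
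$$\big(1+(2n)^{14}/(\varepsilon D)\big)^{2n}=1+o(1).$$
Expanding the square leaves a sum of values of connected diagrams. Lemmas 5.1 and 5.2 give, uniformly in $n\le D^{\varepsilon/20}$,
$$\|\kappa_{2n}\|_F^2\le(1+o(1))(2n-1)!\,T\Lambda^n .$$
With (4), this proves the first claim of (ii), and also its analogue for degree $k+1$.

**Means and labels.** Choose a constant $\theta>0$ with $\limsup(1+\theta)^2\Lambda<1$. The first claim applies to data $Y^+=\sqrt{1+\theta}X+Z^+$. With fresh noise $Z'$, set
$$Y=\frac{Y^++\sqrt\theta Z'}{\sqrt{1+\theta}},\qquad Y^\circ=\frac{\sqrt\theta\,Y^+-Z'}{\sqrt{1+\theta}} .$$
These are observations of $X$ and $\sqrt\theta X$ with independent standard noises.

Let $F=F(Y)$ have degree at most $k$. It has degree at most $3k$ in independent Gaussians and signs, so hypercontractivity gives $\mathbb E\|F\|_F^4\le9^{3k}(\mathbb E\|F\|_F^2)^2$. Also $\mathbb E[\|U_t\|^4;\|U_t\|>2]\le e^{-D^\varepsilon/K}$. Hence $\mathbb E\|U_t\|^2\|F\|_F^2\le5\,\mathbb E\|F\|_F^2$. For $F$ of size $D\times D$, we obtain
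$$\mathbb E\langle FY_t^\circ,X_t\rangle=\sqrt\theta\lambda_tN_t\,\mathbb E\langle F,U_tU_t^\top\rangle,\qquad \mathbb E\|FY_t^\circ\|_F^2\le KD\,\mathbb E\|F\|_F^2 .$$
Averaging $FY_t^\circ$ over $Z'$ gives a polynomial of degree at most $k+1$ in $Y^+$, with the same inner product and no larger norm. Therefore
$$\mathrm{Corr}_k(U_tU_t^\top)^2\le\frac KD\,\mathrm{Corr}^+_{k+1}(X_t)^2,$$
where $+$ refers to the data $Y^+$. Summing over $t$ proves the second claim.

The same argument with $Y_t^\circ F$, for $F$ of size $N_t\times N_t$, gives $\mathrm{Corr}_k(\|U_t\|^2V_tV_t^\top)^2\le KDT$. The samples are exchangeable, so $\mathrm{Corr}_k(\|U_t\|^2V_{t1}V_{t2})^2\le KT/D$. Since $\mathbb E(\|U_t\|^2-1)^2\to0$ uniformly in $t$, the third claim follows. ∎

### 6.2 The estimator above the threshold

Take $\ell=\lceil K\log D\rceil$ with $\Lambda^\ell\ge D$. Put $S_u=(\lambda_u/D)Y_uY_u^\top$, and define
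$$f_t(Y)=\sum_{t_1,\dots,t_\ell}\omega(t,t_1,\dots,t_\ell)\,S_{t_1}\cdots S_{t_\ell},\qquad F_t=\mathbb E_{Z'}f_t(Y+\mathrm iZ').$$
Here $Z'$ is fresh standard noise, and transposes are not conjugated. Thus $F_t$ is obtained from $f_t(X+Z)$ by replacing each monomial in $Z$ with its Wick (Hermite) product. In particular, its mean over $Z$ is $f_t(X)$.

**Lemma 6.1.** *We have*

*(a) $\mathbb E\|F_t\|_F^2\lesssim r\Lambda^{2\ell}$;*

*(b) $\mathbb E\big(U_t^\top(F_t-f_t(X))U_t\big)^2\lesssim(r/D)\Lambda^{2\ell}$;*

*(c) $\mathbb E\big(\sum_tx_tU_t^\top f_t(X)U_t-Q_{\ell+1}\big)^2\lesssim T^2(r/D)\Lambda^{2\ell+2}$.*

*Proof.* Each left side is a quadratic form in $\omega$ with nonnegative coefficients. Indeed, all joint moments of our Gaussians, signs and Wick products are nonnegative. For (c), first expand $B^\top B=I+E$. The entries of $E$ are sums of Wick products, and $Q_{\ell+1}$ is the term without $E$.

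We may therefore replace $\omega$ by $\bar\omega$ throughout. Then
$$f_t(Y)=\mathbb E_{A'}\,(a_t'\otimes I)^\top(\mathcal Y'\mathcal Y'^\top)^\ell(a_t'\otimes I),$$
where $\mathcal Y'$ is the block row with blocks $\sqrt{\lambda_u/D}\;a_u'\otimes Y_u$. Split $\mathcal Y'=\mathcal X'+\mathcal Z'$ into signal and noise. We have
$$\mathcal X'=\sum_u\sqrt{x_u}\,(a_u'\otimes U_u)v_u^\top,\qquad \|\mathcal X'\|\le\|B\|\,\|G(A,A')\|^{1/2},$$
where $v_u$ is the unit vector $V_u/\sqrt{N_u}$ placed in block $u$.

Let $p=\lfloor D^{\varepsilon/20}\rfloor$. By Lemma 5.3 and Gaussian concentration, the $L^p$ norms of $\|G\|/\Lambda$, $\|B\|$ and $\|a_t\|$ are at most $1+o(1/\ell)$. The $L^p$ norm of $\|E\|$ is $O(\sqrt{r/D})$. We use these facts through Hölder's inequality on products of $O(\ell)$ factors.

The difference in (c) is now at most
$$T\,\mathbb E_{A'}\|G\|^{\ell+1}\big((1+\|E\|)^{\ell+1}-1\big)$$
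in absolute value, which proves (c).

For (a) and (b), expand the product according to the set $P\subset[2\ell]$ of noise positions. Suppose that $P$ consists of $c$ maximal runs and its complement consists of $h$.

*Decoupling the noise.* Given $A,B,V$, each scalar under consideration has the form $\sum_{\mathbf e}J(\mathbf e)\,{:}\prod_{i\in P}Z_{e_i}{:}$, where the colons denote the Wick product. Its second moment is $\sum_{\mathbf e}\sum_\sigma J(\mathbf e)J(\sigma\mathbf e)$, with $\sigma$ ranging over permutations of $P$.

Adjacent noise positions must share a sample or a feature, according to parity. Call this shared index a *link*, and call $\mathbf e$ *valid* if it obeys these constraints. Then $J$ is supported on valid tuples. Given the tasks and the indices at the ends of the runs, it does not depend on the values of the links. By $ab\le(a^2+b^2)/2$, the second moment is at most $\sum J(\mathbf e)^2m(\mathbf e)$, where $m(\mathbf e)$ counts the $\sigma$ for which $\sigma\mathbf e$ is valid.

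Suppose that $q$ links repeat the value of an earlier link. Build $\sigma\mathbf e$ from left to right. After the start of a run, the next entry is forced unless the shared index occurs in at least three entries. Such indices account for at most $4q+6c$ occurrences, and each step uses two. Hence $m(\mathbf e)\le(2\ell)^{2q+4c}$.

The average of $(2\ell)^{2q}$ over the links is at most $(1+(2\ell)^3/(\varepsilon D))^{2\ell}\le2$. So the second moment is at most $2(2\ell)^{4c}\sum J(\mathbf e)^2$. The sum $\sum J(\mathbf e)^2$ is the second moment obtained with an independent copy of $Z$ at each position.

*The decoupled moment.* Write the square using two copies $A',A''$ and integrate the noise. We get a product of $2\ell$ operators, alternately transposed. A signal position contributes $\mathcal X'\otimes\mathcal X''$. A noise position contributes
$$\mathbb E_Z\,\mathcal Z'\otimes\mathcal Z''=\sum_u\sqrt{x_u}\,(a_u'\otimes a_u''\otimes\phi)\,\phi_u^\top ,$$
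where $\phi=\mathrm{vec}(I_D)/\sqrt D$, and $\phi_u=\mathrm{vec}(I_{N_u})/\sqrt{N_u}$ in block $(u,u)$. The norm of this operator is $\|G(A',A'')\|^{1/2}$. A signal position thus costs $\Lambda$, while a noise position costs only $\sqrt\Lambda$.

Each junction between signal and noise gains a further factor $\sqrt{r/D}$. On the feature side, $\|(\Pi\otimes\Pi)\phi\|=\sqrt{r/D}$ for the projector $\Pi$ onto the range of $B$. On the sample side, $\langle v_t\otimes v_{t'},\phi_u\rangle=\mathbf 1_{t=t'=u}/\sqrt{N_u}$, which is smaller.

In (a), both boundary vectors are $\sqrt D\,a_t'\otimes a_t''\otimes\phi$, so every signal run has two junctions. The expected decoupled moment is at most
$$2D\,(r/D)^h\,\Lambda^{2\ell-|P|/2}.$$
For $h=0$ this is $2D\Lambda^\ell\le2\Lambda^{2\ell}$. For $h\ge1$ it is at most $2r(r/D)^{h-1}\Lambda^{2\ell}$. At most $(2\ell+1)^{2h}$ sets $P$ have a given $h$, and $c\le h+1$. Since $r/D\le D^{-\varepsilon}$, the triangle inequality in $L^2$ gives (a).

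In (b), the boundary vectors are $a_t'\otimes a_t''\otimes U_t\otimes U_t$, and $P$ is nonempty. Every noise run has two junctions, so the bound is $2(r/D)^c\Lambda^{2\ell}$. Summing over $c\ge1$ in the same way gives (b). ∎

*Proof of (iii).* The expansion $B^\top B=I+E$ gives
$$\mathbb E\sum_tx_tU_t^\top F_tU_t\ge\mathbb EQ_{\ell+1}\ge\tau_{\ell+1}\gtrsim\Lambda^{\ell+1}.$$
Together with (a) and Cauchy–Schwarz, this proves the bound on $\mathrm{Corr}_{2\ell}$.

Now let $T^2r\le D^{1-\varepsilon}$. By (b), (c) and Lemma 5.3, w.h.p. $\sum_tx_tU_t^\top F_tU_t\ge\tau_{\ell+1}/2$. Hence w.h.p.
$$\sum_t\|F_tU_t\|^2\gtrsim\Lambda^{2\ell}/T,\qquad \sum_t\|F_t\|_F^2\lesssim Tr\Lambda^{2\ell}.$$
So some normalized row $w$ of some $F_t$ has $\langle w,U_t\rangle^2\gtrsim1/(T^2r)$.

It remains to compute $F_t$. The weight $\omega$ sums $\prod_{\text{edges}}s_{uj}$ over plane trees whose task corners spell the given word, with a single label $j$ on each factor vertex. Decomposing these trees at the root shows that $f_t$ is the coefficient of $y^\ell$ in $H_t+H_tL_tH_t$, where the matrix power series $M_j,H_u,L_u$ solve
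$$M_j=I+\sum_us_{uj}L_uM_j,\qquad H_u=\sum_js_{uj}M_j,\qquad L_u=yS_u(I+H_uL_u).$$
These can be solved order by order in polynomial time.

Finally, distinct monomials in $Z+\mathrm iZ'$ are orthogonal. One of degree $j$ has $2^j$ times the second moment of the corresponding Wick product. Therefore
$$\mathbb E\|f_t(Y+\mathrm iZ')\|_F^2\le4^\ell\,\mathbb E\|F_t\|_F^2 .$$
Average the real parts of $4^\ell D^2=D^{O(1)}$ independent evaluations. The mean-squared error is at most $D^{-2}\,\mathbb E\|F_t\|_F^2$, so (a) and (b) also hold for this average. ∎

### 6.3 Task correlations and classification

We prove (iv). Let $m=D^{1/40}$. Since $\Lambda$ is monotone and homogeneous in $(x_t)$, we can reserve a small constant fraction of each sample and apply (iii) to the rest. Split the reserve into a constant number of batches.

Each occurrence of $\Psi_t$ below means $(\hat\Sigma_t-I)/\lambda_t$, where $\hat\Sigma_t$ is the empirical second moment of a fresh batch. Given $U$ with $\|U_t\|\le2$,
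$$\mathbb E\,\Psi_tw=\langle w,U_t\rangle U_t,\qquad \mathrm{Cov}(\Psi_tw)\preceq K\|w\|^2I/D. \tag{5}$$

W.h.p. $|\langle U_t,U_u\rangle|\ge m^{-4}/2$ for all $t\ne u$. Indeed, by (2) some $j$ has $s_{tj}s_{uj}\ge m^{-2}$. Condition on everything except $a_{tj}$ and $a_{uj}$, on the event that all columns of $B$ have squared norm at least $1/2$. The inner product has the form $\rho(g+b)(g'+b')+b''$, with independent standard Gaussians $g,g'$ and $\rho\ge1/(2m)$. Its absolute value is below $\rho m^{-3}$ with probability $O(m^{-3}\log m)$. A union bound proves the claim.

**Estimating $C$.** Among the listed vectors $w$ and the tasks $t$, choose the pair maximizing $w^\top\Psi_tw$. By Bernstein's inequality these scores are uniformly within $D^{-1/2}\log D$ of $\langle w,U_t\rangle^2$. So w.h.p. $|\langle w,U_t\rangle|\ge m^{-2}$.

Put $z=\Psi_tw$ and $\rho_u=\langle z,U_u\rangle$. By (5) and Chebyshev's inequality, w.h.p. $\|z\|\le\log D$ and $|\rho_u|\ge m^{-6}/4$ for every $u$.

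Using two batches, let $\Gamma_{tu}=\langle\Psi_tz,\Psi_uz\rangle$ for all $t,u$. Its conditional mean is $\rho_t\rho_u\langle U_t,U_u\rangle$ and its variance is $\lesssim1/D$. So w.h.p. all errors are at most $m^2D^{-1/2}=m^{-18}$. Set
$$\hat C_{tu}=\frac{\Gamma_{tu}+\Gamma_{ut}}{2\sqrt{\Gamma_{tt}\Gamma_{uu}}},\qquad \bar U_t=\operatorname{sgn}(\rho_t)\frac{U_t}{\|U_t\|}.$$
Then $\hat C_{tu}=\langle\bar U_t,\bar U_u\rangle+O(m^{-6})$. The error in operator norm is $O(m^{-5})=O(D^{-1/8})$.

**Classification.** Assume $r\le TD^{-\varepsilon}$. Let $H$ be the spectral projector of $\hat C$ for the eigenvalues above $1/m$. Its rank is at most $r$, and
$$\sum_t\Big\|\bar U_t-\sum_uH_{tu}\bar U_u\Big\|^2\le2T/m .$$
Let $b_i=\max(4,D^{(1-i\varepsilon)/2})$ and start from $w_t=z/\sqrt{\Gamma_{tt}}$. In round $i=0,1,\dots$, replace $w_t$ by $\sum_uH_{tu}\Psi_uw_u$, and reset it to zero if its squared norm exceeds $b_{i+1}$.

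We claim that at the start of round $i$,
$$\max_t\|w_t\|^2\le b_i,\qquad \frac1T\sum_t(\langle w_t,\bar U_t\rangle-1)^2\to0\ \text{ in probability}.$$
This holds w.h.p. for $i=0$. Suppose it holds for $i$, and write the new vector, before resetting, as $\bar U_t$ plus a conditional bias plus centered noise.

Since $\|H\|\le1$, the squared bias is $o(1)$ on average over $t$. The batches of different tasks are independent, so by (5) the average expected squared noise is at most
$$Kb_i\operatorname{Tr}H/T\le Kb_iD^{-\varepsilon}=o(b_{i+1}).$$
Its component along $\bar U_t$ has variance at most $Kb_i/D=o(1)$. By Markov's inequality only $o(T)$ vectors are reset, and the claim follows.

After the first round with $b_i=4$, the same bounds give $T^{-1}\sum_t\|w_t-\bar U_t\|^2\to0$. This takes a constant number of rounds. The classifiers $\operatorname{sgn}\langle w_t,\cdot\rangle$ therefore attain the oracle risk. ∎

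## 7 CONCLUSION

Knowledge of the task correlations cannot be removed for free from the unsupervised theory of Nguyen and Couillet. For diffuse Gaussian factor models, its exact cost to low-degree estimators is the replacement of $C\circ C$ by $C\circ C'$.

We have not treated the critical case $\Lambda=1$, correlations of order one, or an unknown profile. The exponent $1/40$ is not optimized and plays no role in the lower bound.

## A Proof of Proposition 3.1

Condition on $U$, with $\max_t|\|U_t\|-1|=o(1)$.

**(a) Known correlations.** Section 6.3 uses $\Lambda>1$ only to obtain a list containing a vector with $\max_t\langle w,U_t\rangle^2\gtrsim m^{-3}$. We build such a list from $C$.

Let $\xi_t$ be the rows of a matrix whose columns form an orthonormal basis of the range of $C$. Then $\sum_t\xi_t\xi_t^\top=I$ and $\sum_t\|\xi_t\|^2\le r$. Keep the tasks with $\|\xi_t\|^2\le D^{-\varepsilon/2}$, which are all but $o(T)$. Set
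$$M=\sum_{t\text{ kept}}\xi_t\xi_t^\top\otimes\Psi_t .$$

The matrix Khintchine inequality states that $\mathbb E\|\sum_t\pm M_t\|\le K\sqrt{\log n}\,\|\sum_tM_t^2\|^{1/2}$ for symmetric $n\times n$ matrices and independent signs. By symmetrization,
$$\mathbb E\|M-\mathbb EM\|\le K\sqrt{\log D}\;D^{-\varepsilon/4}\,\mathbb E\max_t\|\Psi_t\|=o(1).$$

The vector $z_0=\sum_u\xi_u\otimes U_u/\|U_u\|$ satisfies $\|z_0\|^2=T$ and $\langle z_0,\xi_t\otimes U_t\rangle=\|U_t\|$. Hence $\|\mathbb EM\|\ge1-o(1)$. So w.h.p. a top unit eigenvector $z$ of $M$ has $\sum_t\langle z,\xi_t\otimes U_t\rangle^2\ge1/2$.

View $z$ as a matrix with rows $z_j\in\mathbb R^D$. Since $\langle z,\xi_t\otimes U_t\rangle^2\le\|\xi_t\|^2\sum_j\langle z_j,U_t\rangle^2$, some normalized row has squared overlap at least $1/(2r)$ with some $U_t$. The normalized rows form the required list.

**(b) Exhaustive search.** Consider the families $w_t=Oz_t$. Here $O$ ranges over a $1/D$-net, in operator norm, of the $D\times r$ matrices with orthonormal columns, and each $z_t$ ranges over a $1/D$-net of the unit sphere of $\mathbb R^r$. There are $\exp(O(r(D+T)\log D))=\exp(o(DT))$ such families.

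By Bernstein's inequality, the score $\sum_tw_t^\top\Psi_tw_t$ deviates from $\sum_t\langle w_t,U_t\rangle^2$ by more than $\delta T$ with probability at most $2e^{-\delta^2DT/K}$, for $\delta\le1$. So w.h.p. the deviation is $o(T)$ for all families at once.

One family approximates all the $U_t/\|U_t\|$ within $2/D$. The maximizer of the score therefore has $T^{-1}\sum_t\langle w_t,U_t\rangle^2\to1$, and the classifiers $\operatorname{sgn}\langle w_t,\cdot\rangle$ attain the oracle risk. ∎
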